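# Convergence of Subdifferentials of Iterated Convexly Composite Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions on a separable Banach space that are built by finitely many compositions from continuous convex functions and $C^1$ mappings. No monotonicity is assumed, so the class contains all differences of continuous convex functions. We prove an Attouch theorem for this class. Translate the arguments of the convex functions by a vector lying outside countably many Lipschitz hypersurfaces. Then, for every convergent approximation of the data, the graphs of the chain-rule subdifferentials Painlevé-Kuratowski converge in the norm × weak-star topology. For the same translations, and at every point, the chain-rule subgradients are exactly those that persist under all equi-Lipschitz approximations, and their weak-star closed convex hull is the Clarke subdifferential. We give an application to multipliers and examples showing that the main restrictions are needed.

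## Introduction

For convex functions, convergence of the functions forces graph convergence of the subdifferentials. This is Attouch's Theorem [1], proved for slice convergence in arbitrary Banach spaces by Attouch and Beer [2]. For weak-star versions see [8]. Extensions are known for primal-lower-nice functions [16], [15] and for equi-lower semidifferentiable sequences [26]. Combari, Poliquin and Thibault [7] treated uniformly qualified composites $f\circ F$ on Banach spaces, with $f$ convex and $F$ of class $C^1$; see also [4], [19].

These extensions rest on a one-sided regularity of the functions, which a second composition destroys. The conclusion is lost with it. The functions $|x+1/n|-|x|$ tend uniformly to zero, and their Clarke subdifferentials at the origin all equal $[0,2]$. The subdifferential of the limit is $\{0\}$, while the sum rule applied to $|x|-|x|$ gives $[-2,2]$. Warga [23] found a further obstruction: a Clarke subgradient of a twice composed function need not be a limit of gradients of its smooth approximations (see also [9]).

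We show that Attouch's Theorem nevertheless survives any number of compositions, apart from a thin set of relative positions of the convex functions. Let $X$ be a separable Banach space and put
$$t_i=f_i\big(F_i(x,t_1,\dots,t_{i-1})+y_i\big)\quad(i=1,\dots,q),\qquad g_y(x)=t_q .$$
Here each $f_i$ is a continuous convex function on a Banach space $Y_i$ and each $F_i$ is $C^1$. Let $Dg_y(x)$ be the set obtained by applying the chain rule with arbitrary subgradients of the $f_i$, without taking convex hulls. Our main result, Theorem 2.5, says that for all $y=(y_1,\dots,y_q)$ outside a countable union of Lipschitz hypersurfaces:

- the graph of $Dg_y$ consists exactly of the pairs that are limits of Clarke subgradient pairs along *every* locally equi-Lipschitz sequence converging to $g_y$;
- the Clarke subdifferential of $g_y$ is the weak-star closed convex hull of $Dg_y(x)$ at *every* $x$;
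- whenever the data of $g_n$ converge to those of $g_y$, the graphs of $Dg_n$ converge to the graph of $Dg_y$.

Limits are taken in the norm × weak-star topology. The last assertion also holds in norm when $X$, or every $Y_i$, is finite dimensional. For example, if $f$ and $h$ are finite convex functions on $\mathbb R^d$, then for almost every $a$
$$\operatorname{gph}\partial\big(f_n(\cdot+a)-h_n\big)\to\operatorname{gph}\partial\big(f(\cdot+a)-h\big)$$
for all pointwise convergent sequences of finite convex functions $f_n\to f$ and $h_n\to h$.

Genericity theorems in optimization, such as [20] and [10], usually obtain transversality from a Sard theorem. That is impossible here, since transversality can fail for an open set of $y$ (Example 4.1). For sums of delta-convex functions moved by almost every rigid motion, [11] describes the differential cycle. As regards the chain rule, Bolte and Pauwels [3] proved that it gives the gradient at almost every point. Results valid at every point have been obtained for piecewise affine or piecewise analytic data, either under qualification conditions [13], [21] or when the translations are among the variables of differentiation [14]. In the present paper the convex functions are arbitrary, $y$ is held fixed, and no point $x$ is excluded.

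Section 1 fixes the terminology and proves the easy half of the convergence. Section 2 contains the main result. Its key step is that, in a first-order model, every chain-rule subgradient has a representation that makes it a topological saddle. The persistence of saddles is a familiar idea from critical point theory [17], [5], and it underlies Vichery's homological subdifferential [22]. Section 3 deals with constraints and multipliers, and Section 4 with examples.

## 1 Preliminaries

Throughout, $\Omega$ is an open subset of a real *separable* Banach space $X$, and $\partial$ is the Clarke subdifferential [6].

A *chain* on $\Omega$ consists of nonzero Banach spaces $Y_1,\dots,Y_q$, continuous convex functions $f_i\colon Y_i\to\mathbb R$, and $C^1$ mappings $F_i\colon\Omega\times\mathbb R^{i-1}\to Y_i$. For $x\in\Omega$ define successively
$$z_i=F_i(x,t_1,\dots,t_{i-1}),\qquad t_i=f_i(z_i),\qquad g(x)=t_q.\tag{1.1}$$
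We use the letter $g$ both for the chain and for this locally Lipschitz function. Since $f_q$ may be the identity of $\mathbb R$, the last operation may be any $C^1$ function.

A *multiplier* at $x$ is a tuple $p=(p_1,\dots,p_q)$ with $p_i\in\partial f_i(z_i)$. It determines elements of $X^*$ by
$$x_i^*=p_i\circ\nabla_xF_i+\sum_{j<i}\langle p_i,\nabla_{t_j}F_i\rangle\,x_j^*,\tag{1.2}$$
the derivatives being taken at $(x,t_1,\dots,t_{i-1})$. We say that $p$ *represents* $x_q^*$. The *chain-rule subdifferential* $Dg(x)$ is the set of all functionals represented by multipliers at $x$. For $y\in Y:=Y_1\times\dots\times Y_q$, the chain $g_y$ is obtained by replacing each $F_i$ with $F_i+y_i$.

Let $g_n$ be chains with data $(f_{i,n},F_{i,n})$ on the same spaces as $g$. We say that $g_n$ *converges to the chain* $g$ if $f_{i,n}\to f_i$ and $F_{i,n}\to F_i$ pointwise, and
$$\nabla F_{i,n}(\xi_n)\to\nabla F_i(\xi)\ \text{ in norm whenever }\xi_n\to\xi .$$
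The requirement on the mappings is the one used in [7].

For set-valued mappings $M_n$ into $X^*$, the sequential limits inferior and superior of the graphs in the norm × weak-star topology are written ${}^*\!\liminf\operatorname{gph}M_n$ and ${}^*\!\limsup\operatorname{gph}M_n$. If both equal $\operatorname{gph}M$, we write $\operatorname{gph}M_n\to^{*pk}\operatorname{gph}M$. Convergence *over* a set $S$ means that these equalities hold after intersection with $S\times X^*$.

A pair $(x,x^*)$ is *stable* for a locally Lipschitz function $g$ if
$$(x,x^*)\in{}^*\!\liminf\operatorname{gph}\partial u_n$$
for every sequence $(u_n)$ that is equi-Lipschitz and converges pointwise to $g$ on a neighborhood of $x$. This notion depends only on the function $g$.

**Lemma 1.1** *Let $g_n$ converge to the chain $g$, let $x_n\to x\in\Omega$, and let $p^n$ be a multiplier for $g_n$ at $x_n$ representing $x_n^*$.*

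*(i) For large $n$ the functions $g_n$ are equi-Lipschitz near $x$, and $g_n(x_n)\to g(x)$.*

*(ii) The sequence $(p^n,x_n^*)$ is bounded. If $(p,x^*)$ is a weak-star cluster point of it, then $p$ is a multiplier for $g$ at $x$ representing $x^*$.*

*In particular ${}^*\!\limsup\operatorname{gph}Dg_n\subset\operatorname{gph}Dg$.*

**Proof** The convex function $\sup_nf_{i,n}$ is finite and lower semicontinuous on a Banach space, hence continuous. Together with pointwise convergence, this makes the $f_{i,n}$ locally equi-Lipschitz. The assumption on the derivatives gives the same property for the $F_{i,n}$ when $n$ is large. Induction on $i$ now yields $z_{i,n}\to z_i$, $t_{i,n}\to t_i$, assertion (i), and the boundedness in (ii).

Along a weak-star convergent subnet we may pass to the limit in
$$f_{i,n}(z)\ge t_{i,n}+\langle p_i^n,z-z_{i,n}\rangle\qquad(z\in Y_i),$$
so $p_i\in\partial f_i(z_i)$. We may also pass to the limit in (1.2), because the derivatives converge in norm. The last assertion follows by applying (ii) to subsequences. ■

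**Lemma 1.2** *For every chain $g$ there is a locally equi-Lipschitz sequence of $C^1$ functions $u_j$ converging pointwise to $g$ with ${}^*\!\limsup\operatorname{gph}\nabla u_j\subset\operatorname{gph}Dg$. Moreover*
$$\partial g(x)\subset\overline{\operatorname{co}}^{\,*}Dg(x)\qquad(x\in\Omega).\tag{1.3}$$

**Proof** Replace $Y_i$ by a separable closed subspace containing the range of $F_i$. By the Hahn-Banach theorem this does not change $Dg$. Let $\ell_{i,1},\ell_{i,2},\dots$ be continuous affine minorants of $f_i$ that touch it at the points of a dense sequence. The smooth convex function
$$f_{i,j}=\frac1j\log\sum_{k\le j}\exp(j\,\ell_{i,k})$$
differs from $\max_{k\le j}\ell_{i,k}$ by at most $(\log j)/j$. Hence $f_{i,j}\to f_i$ pointwise. By Lemma 1.1 the chains $u_j$ with data $(f_{i,j},F_i)$ have the required properties.

Apply the mean value theorem to $u_j$ and pass to a subsequence. For each segment $[x',x'+sh]\subset\Omega$ we find a point $\xi$ of the segment and $\xi^*\in Dg(\xi)$ with
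$$g(x'+sh)-g(x')=s\langle\xi^*,h\rangle .$$
Let $x'\to x$ and $s\downarrow0$, and use Lemma 1.1 for the constant sequence. The Clarke directional derivative at $x$ in the direction $h$ is then at most $\sup\langle Dg(x),h\rangle$, which gives (1.3). ■

A *Lipschitz hypersurface* in $Y$ is a set $\{k+\psi(k)\beta:k\in K\}$, where $K$ is a closed hyperplane through the origin, $\beta\notin K$, and $\psi\colon K\to\mathbb R$ is Lipschitz. We call a set *negligible* if countably many Lipschitz hypersurfaces cover it. Negligible sets are meager. In finite dimensions they have Hausdorff dimension at most $\dim Y-1$.

The next lemma is a standard fact about cone-supported sets; *cf.* [25].

**Lemma 1.3** *Let $N\subset Y$ and let $Y^0\ne\{0\}$ be a separable subspace. Suppose that for each $y\in N$ there are $\beta\in Y^0$ and $\rho>0$ such that $y+s\beta'\notin N$ whenever $0<s<\rho$ and $\|\beta'-\beta\|<\rho$. Then $N$ is negligible.*

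**Proof** We may take $\rho$ rational and $\beta$ in a fixed countable dense subset of $Y^0\setminus\{0\}$. For each such $\beta$ choose $\varphi\in Y^*$ with $\varphi(\beta)=1$. Split $N$ into countably many parts, on each of which $\beta$ and $\rho$ are constant and $\varphi$ varies by less than $\rho$.

Let $y,y'$ lie in the same part, with $y'-y=s\beta+k$, $k\in\ker\varphi$ and $s>0$. Since $s<\rho$, the hypothesis gives $\|k\|\ge\rho s$. The part is therefore the graph of a Lipschitz function on a subset of $\ker\varphi$, and that function has a Lipschitz extension to $\ker\varphi$. ■

## 2 Main Result

We first study a positively homogeneous model in finite dimensions. Two propositions then lead to the theorem.

Fix $d\ge1$ and nonempty compact convex sets $C_i\subset\mathbb R^d\times\mathbb R^{i-1}$, $i=1,\dots,q$. Write $\sigma_C$ for the support function of $C$. For $b=(b_1,\dots,b_q)$ with $b_i\in\mathbb R^d\times\mathbb R^{i-1}$, and for $h\in\mathbb R^d$, define
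$$T_i=\sigma_{C_i}\big((h,T_1,\dots,T_{i-1})+b_i\big),\qquad G_b(h)=T_q.\tag{2.1}$$
If $\Phi_i$ is a nonempty face of $C_i$ for each $i$, let $G^\Phi$ be given by (2.1) with $\Phi_i$ in place of $C_i$ and with $b=0$.

**Lemma 2.1** *The function $G^\Phi$ is a locally uniform limit of functions $G_b-c$ with $c\in\mathbb R$.*

**Proof** Let $\mathcal T(\sigma)$ be the closure, for locally uniform convergence, of the set of functions $\sigma(\cdot+e)-\sigma(e)$. If $\sigma'\in\mathcal T(\sigma)$, then $\mathcal T(\sigma')\subset\mathcal T(\sigma)$. As $r\to\infty$, the function $\sigma_C(\cdot+re)-\sigma_C(re)$ tends to the support function of the face of $C$ exposed by $e$. Every face is reached by passing to an exposed face finitely many times. Hence $\sigma_{\Phi_i}\in\mathcal T(\sigma_{C_i})$.

Given vectors $e_i$, put $c_i=\sigma_{C_i}(e_i)$ and $b_i=e_i-(0,c_1,\dots,c_{i-1})$. The numbers $T_i'=T_i-c_i$ satisfy
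$$T_i'=\sigma_{C_i}\big((h,T_1',\dots,T_{i-1}')+e_i\big)-\sigma_{C_i}(e_i).$$
Choose the $e_i$ along sequences for which these functions converge to $\sigma_{\Phi_i}$. Then $G_b-c_q\to G^\Phi$. ■

Let $a=(a_1,\dots,a_q)\in\prod C_i$ and write $a_i=(a_i^0,a_{i1},\dots,a_{i,i-1})$. Define
$$v_i=a_i^0+\sum_{j<i}a_{ij}v_j,\qquad J(a)=v_q,\qquad\lambda_q=1,\qquad\lambda_j=\sum_{i>j}\lambda_ia_{ij}\quad(j<q).$$
For scalars or vectors $\theta_i$ and $r_i$,
$$\theta_i=r_i+\sum_{j<i}a_{ij}\theta_j\ \ (1\le i\le q)\quad\Longrightarrow\quad\theta_q=\sum_i\lambda_ir_i.\tag{2.2}$$
To see this, multiply the $i$th equation by $\lambda_i$ and add.

Put $M_ih=(h,\langle v_1,h\rangle,\dots,\langle v_{i-1},h\rangle)$, so that $v_i=M_i^*a_i$. If $a'$ is a second tuple, with associated $v_i'$ and $\lambda_i'$, then
$$v_i'-v_i=M_i^*(a_i'-a_i)+\sum_{j<i}a_{ij}'(v_j'-v_j).$$
Applying (2.2) to $a'$ gives the exact formula
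$$J(a')-J(a)=\sum_i\lambda_i'\,M_i^*(a_i'-a_i).\tag{2.3}$$

The following normal form is the central step.

**Lemma 2.2** *Let $v\in J(\prod C_i)$. There exist faces $\Phi_i$ of $C_i$, Euclidean spaces $V_i$, numbers $\lambda_i$, continuous functions $N_i\colon V_i\to\mathbb R$, and a continuous mapping $w=(w_i)\colon\mathbb R^d\to V:=\prod V_i$ such that*
$$G^\Phi(h)=\langle v,h\rangle+\sum_i\lambda_iN_i\big(w_i(h)\big)\qquad(h\in\mathbb R^d),\tag{2.4}$$
*and*

*(i) $N_i(0)=0$ and $N_i>0$ elsewhere;*

*(ii) $V_i=\{0\}$ whenever $\lambda_i=0$;*

*(iii) $w$ has a continuous right inverse $\kappa$ with $\kappa(0)=0$.*

**Proof** For $a\in\prod C_i$ let $\Phi_i$ be the face of $C_i$ that has $a_i$ in its relative interior. Among the tuples with $J(a)=v$, choose one for which $\sum\dim\Phi_i$ is least. Let $v_i,\lambda_i,M_i$ be associated with it. Let $V_i$ be the linear space parallel to $\Phi_i$ and $\pi_i$ the orthogonal projection onto $V_i$.

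The number $\lambda_i$ depends only on $a_{i+1},\dots,a_q$. If it is zero, (2.3) shows that $a_i$ can be replaced by an extreme point of $C_i$ without changing $J(a)$. Minimality therefore gives (ii).

We claim that the linear mapping $L=(\pi_iM_i)_i\colon\mathbb R^d\to V$ is onto. Otherwise there are $\delta_i\in V_i$, not all zero, with $\sum M_i^*\delta_i=0$. Let $I=\{i:\delta_i\ne0\}$. By (ii), $\lambda_i\ne0$ for $i\in I$. Define affine functions of $s$ by
$$\lambda_q(s)=1,\qquad\lambda_j(s)=\sum_{i>j}\big(\lambda_i(s)a_{ij}+s\delta_{ij}\big),$$
and put
$$a_i(s)=a_i+\frac{s\,\delta_i}{\lambda_i(s)}\quad(i\in I),\qquad a_i(s)=a_i\quad(i\notin I).$$
As long as the denominators are nonzero, the $\lambda_i(s)$ are the numbers associated with $a(s)$. Hence (2.3) gives
$$J(a(s))=v+s\sum_iM_i^*\delta_i=v.$$

Let $[0,\bar s)$ be the largest interval on which $\lambda_i(s)\ne0$ and $a_i(s)\in\operatorname{ri}\Phi_i$ for all $i\in I$. Then $\bar s>0$. For $i=\max I$ the function $\lambda_i(s)$ is constant, so $\bar s<\infty$. On $[0,\bar s)$ we have
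$$s|\delta_i|\le|\lambda_i(s)|\operatorname{diam}\Phi_i,$$
and thus $\lambda_i(\bar s)\ne0$ for $i\in I$. It follows that $a_i(\bar s)\in\Phi_i$ for every $i$, and that at least one of these points lies on the relative boundary. This contradicts minimality and proves the claim.

Let $N_i$ be the support function of $\Phi_i-a_i$ on $V_i$. It satisfies (i), and
$$\sigma_{\Phi_i}=\langle a_i,\cdot\rangle+N_i\circ\pi_i .$$
Let $T_i$ be the numbers that define $G^\Phi(h)$. Put $\theta_i=T_i-\langle v_i,h\rangle$ and $w_i(h)=\pi_i(h,T_1,\dots,T_{i-1})$. Then
$$w_i(h)=\pi_iM_ih+\pi_i(0,\theta_1,\dots,\theta_{i-1}),\qquad\theta_i=N_i(w_i(h))+\sum_{j<i}a_{ij}\theta_j.\tag{2.5}$$
Formula (2.4) follows from (2.2).

Finally, let $R$ be a linear right inverse of $L$. Given $\omega\in V$, define $\vartheta_i=N_i(\omega_i)+\sum_{j<i}a_{ij}\vartheta_j$ and set
$$\kappa(\omega)=R\Big(\big(\omega_i-\pi_i(0,\vartheta_1,\dots,\vartheta_{i-1})\big)_i\Big).$$
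For $h=\kappa(\omega)$, induction in (2.5) gives $w_i(h)=\omega_i$ and $\theta_i=\vartheta_i$. This proves (iii). ■

Let $B$ be the closed unit ball of $\mathbb R^d$. The next proof combines the normal form with the linking argument of the saddle point theorem [17] and Chang's pseudo-gradient field [5].

**Proposition 2.3** *Let $v\in J(\prod C_i)$ and $\eta>0$. There exist $b$ and $\varepsilon>0$ with the following property. Every Lipschitz function $u$ on $B$ with $|u-G_b|\le\varepsilon$ has a point $h\in\operatorname{int}B$ at which $\operatorname{dist}(v,\partial u(h))<\eta$.*

**Proof** Apply Lemma 2.2 and put $S=G^\Phi-\langle v,\cdot\rangle$. Let $V^-\subset V$ be the product of the $V_i$ with $\lambda_i<0$, and let $w^-$ be the corresponding component of $w$. By (2.4),
$$S(h)<0\ \Longrightarrow\ w^-(h)\ne0.\tag{2.6}$$
Choose a closed ball $\Delta$ about the origin of $V^-$ on which $|\kappa|<1/2$. Then $S\circ\kappa\le0$ on $\Delta$, and $S\circ\kappa\le-\gamma$ on its boundary sphere for some $\gamma>0$. Take $\varepsilon>0$ with $4\varepsilon<\min\{\gamma,\eta/4\}$. By Lemma 2.1 there are $b$ and $c$ with $|G_b-c-G^\Phi|\le\varepsilon$ on $B$.

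Suppose the conclusion fails for some $u$. The function $\tilde u=u-c-\langle v,\cdot\rangle$ is within $2\varepsilon$ of $S$, and all its subgradients on $\operatorname{int}B$ have norm at least $\eta$. Separation, upper semicontinuity of $\partial\tilde u$, and a partition of unity give a smooth field $\xi$ on $\operatorname{int}B$ with
$$|\xi(h)|\le1,\qquad\langle\zeta,\xi(h)\rangle\le-\eta/2\quad\text{for all }\zeta\in\partial\tilde u(h).$$
Its flow $\phi_s$ is defined on $\kappa(\Delta)$ for $0\le s\le1/2$ and lowers $\tilde u$ by at least $\eta s/2$. Hence
$$S\big(\phi_s(\kappa(\omega))\big)\le S(\kappa(\omega))+4\varepsilon-\eta s/2\qquad(\omega\in\Delta).$$
The right side is negative when $\omega$ lies on the boundary of $\Delta$, and also when $s=1/2$.

If $V^-=\{0\}$, this already contradicts (2.6). Otherwise $w^-\circ\phi_s\circ\kappa$ is a homotopy, without zeros on the boundary, from the identity of $\Delta$ to a mapping without zeros. This contradicts the homotopy invariance of the Brouwer degree. ■

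We now return to a chain $g$. Fix a dense sequence $(e_k)$ in $X$ and define $A_d\colon\mathbb R^d\to X$ by $A_dh=\sum_{k\le d}h_ke_k$. Fix countable bases of open sets in $\Omega$ and in each $\mathbb R^d$. A *test* is a triple $(U,d,W)$, where $U\subset\Omega$ and $W\subset\mathbb R^d$ belong to these bases.

- A vector $y\in Y$ *meets* the test if $A_d^*x^*\in W$ for some $x\in U$ and $x^*\in Dg_y(x)$.
- It *passes* the test if there are $x_0\in U$ and $r,\varepsilon>0$, with $x_0+A_d(rB)\subset U$, for which the following holds. Every Lipschitz function on $rB$ that is uniformly within $\varepsilon$ of $g_y(x_0+A_d\,\cdot)$ has a subgradient in $W$ at some interior point of $rB$.

**Proposition 2.4** *There is a negligible set $N\subset Y$ such that every $y\notin N$ passes each test that it meets.*

**Proof** There are countably many tests, so we may fix one and write $A=A_d$. The ranges of the $F_i$ are separable. Choose a nonzero separable subspace $Y^0$ containing the product of their closed linear spans.

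Suppose that $y$ meets the test through $(x,x^*)$, and let the multiplier $p$ represent $x^*$. Evaluate $z_i$, $t_i$ and the derivatives for $g_y$ at $x$. Define $\Lambda_i\colon\mathbb R^d\times\mathbb R^{i-1}\to Y_i$ and $C_i$ by
$$\Lambda_i(h,\theta)=\nabla_xF_i\,(Ah)+\sum_{j<i}\theta_j\nabla_{t_j}F_i,\qquad C_i=\Lambda_i^*\,\partial f_i(z_i).$$
The sets $C_i$ are compact and convex, and $\sigma_{C_i}=f_i'(z_i;\Lambda_i\,\cdot)$. By (1.2),
$$v:=A^*x^*=J(\Lambda_1^*p_1,\dots,\Lambda_q^*p_q).$$
Choose $\eta>0$ with $v+\eta B\subset W$, and let $b$ and $\varepsilon$ be given by Proposition 2.3. Put $\beta=(\Lambda_ib_i)_i\in Y^0$.

Evaluate the chain $g_{y+s\beta}$ at $x+sAh$. By induction on $i$, its $i$th value is $t_i+sT_i+o(s)$ as $s\downarrow0$, with $T_i$ as in (2.1). The function $(x',y')\mapsto g_{y'}(x')$ is Lipschitz near $(x,y)$. So the expansion is uniform for $h\in B$, and there is $\rho>0$ such that $x+A(\rho B)\subset U$ and
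$$\left|\frac{g_{y+s\beta'}(x+sAh)-g_y(x)}{s}-G_b(h)\right|\le\frac\varepsilon2$$
whenever $h\in B$, $0<s<\rho$ and $\|\beta'-\beta\|<\rho$.

Let $u$ be Lipschitz on $sB$ and within $s\varepsilon/2$ of $g_{y+s\beta'}(x+A\,\cdot)$. Proposition 2.3 applies to $h\mapsto(u(sh)-g_y(x))/s$, so $u$ has a subgradient in $W$ at an interior point. Thus every such vector $y+s\beta'$ passes the test. By Lemma 1.3, the vectors that meet the test without passing it form a negligible set. ■

**Theorem 2.5** *Let $g$ be a chain on an open subset $\Omega$ of a separable Banach space. There is a negligible set $N\subset Y$ such that the following hold for every $y\notin N$.*

*(a) For all $x\in\Omega$, the pair $(x,x^*)$ is stable for $g_y$ if and only if $x^*\in Dg_y(x)$.*

*(b) For all $x\in\Omega$, one has $\partial g_y(x)=\overline{\operatorname{co}}^{\,*}Dg_y(x)$.*

*(c) For every sequence $g_n$ converging to the chain $g_y$,*
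$$\operatorname{gph}Dg_n\to^{*pk}\operatorname{gph}Dg_y .$$
*If the derivatives of the $F_i$ are compact operators, this convergence also holds in the norm × norm topology. That is the case when $X$, or every $Y_i$, is finite dimensional.*

**Proof** Take $N$ from Proposition 2.4. Let $y\notin N$ and $x^*\in Dg_y(x)$. We prove that
$$(x,x^*)\in{}^*\!\liminf\operatorname{gph}M_n\tag{2.7}$$
in each of two situations:

1. $M_n=\partial u_n$, where $(u_n)$ is equi-Lipschitz and converges pointwise to $g_y$ near $x$;
2. $M_n=Du_n$, where the chains $u_n$ converge to some chain that defines the same function as $g_y$.

For each large $k$ choose a test $(U,k,W)$ with $x\in U$ and $A_k^*x^*\in W$, where $U$ and $W$ have diameter less than $1/k$. The vector $y$ passes it. Let $x_0,r,\varepsilon$ be the corresponding data and put $K=x_0+A_k(rB)$. In both situations $|u_n-g_y|\le\varepsilon/2$ on the compact set $K$ for all large $n$. For these $n$ we claim that there is a pair
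$$(\xi,\xi^*)\in\operatorname{gph}M_n\quad\text{with }\xi\in U\text{ and }A_k^*\xi^*\in\overline W.\tag{2.8}$$

In the first situation, apply the test to $u_n(x_0+A_k\,\cdot)$. The subdifferential of this function at $h$ is contained in $A_k^*\partial u_n(x_0+A_kh)$ [6, Theorem 2.3.10], and (2.8) follows. In the second situation, apply the test to the smooth approximations of $u_n$ given by Lemma 1.2. The resulting points lie in $K$ and the gradients are bounded, so a subsequential limit satisfies (2.8).

A diagonal choice now gives $(x_n,x_n^*)\in\operatorname{gph}M_n$ with $x_n\to x$ and $\langle x_n^*-x^*,e_j\rangle\to0$ for every $j$. The sequence $(x_n^*)$ is bounded, by the Lipschitz assumption or by Lemma 1.1. It therefore converges weak-star to $x^*$, and (2.7) is proved.

The first situation shows that every point of $\operatorname{gph}Dg_y$ is stable. The sequence in Lemma 1.2 shows that no other pair is stable. This proves (a).

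Take $u_n=g_y$ and use the sequential closedness of $\operatorname{gph}\partial g_y$. We obtain $Dg_y(x)\subset\partial g_y(x)$, which together with (1.3) proves (b).

The second situation and Lemma 1.1 give the first assertion of (c). Suppose that the derivatives are compact, that $x_n\to x$ and that $x_n^*\in Dg_n(x_n)$. By (1.2) and Lemma 1.1, $x_n^*$ differs by a norm null sequence from $\sum_i\nu_{i,n}\circ\nabla_xF_i$, where the $\nu_{i,n}\in Y_i^*$ are bounded. The adjoint of a compact operator is compact, so $(x_n^*)$ is relatively norm compact. Its weak-star convergence therefore implies norm convergence. ■

**Remarks** (1) By (a), for $y\notin N$ the mapping $Dg_y$ is determined by the function $g_y$, although it was defined through a representation. By (b), the chain rule returns a Clarke subgradient at every point, whichever subgradients of the $f_i$ are used.

(2) If the $f_{i,n}$ are smooth, then (c) identifies the limit of the graphs of $\nabla g_n$. This limit does not depend on the smoothing.

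(3) Theorem 2.5 does not contain the main theorem of [7]. For a single composition, that theorem needs no translation, allows an extended-real-valued function on any Banach space, and gives norm convergence. It assumes slice convergence and uniform qualification. Section 4 shows why the conclusion must change for several compositions.

For differences, products and other smooth combinations of convexly composite functions, the theorem concerns the Clarke subdifferential itself.

**Corollary 2.6** *Suppose that $F_1,\dots,F_{q-1}$ depend only on $x$ and that $f_q$ is the identity of $\mathbb R$. For $y\notin N$ and all $x\in\Omega$,*
$$\partial g_y(x)=\nabla_xF_q+\sum_{i<q}(\nabla_{t_i}F_q)\,\nabla F_i(x)^*\,\partial f_i\big(F_i(x)+y_i\big).$$
*If chains $g_n$ of the same form converge to the chain $g_y$, then $\operatorname{gph}\partial g_n\to^{*pk}\operatorname{gph}\partial g_y$.*

**Proof** The right side is $Dg_y(x)$. It is convex and weak-star compact, so the formula follows from (b). For the same reason (1.3) gives $\partial g_n\subset Dg_n$. Lemma 1.1 now controls the limit superior, and (a) controls the limit inferior. ■

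The example $f(\cdot+a)-h$ in the Introduction follows from this corollary, a translation of the variable, and Fubini's theorem.

As in the convex case, there is a converse once the constant of integration is fixed.

**Corollary 2.7** *Let $\Omega$ be connected and $y\notin N$. Let the chains $g_n$ converge to a chain $\hat g$ on $\Omega$, whose length and spaces may differ from those of $g$. The following are equivalent:*

*(i) $g_n\to g_y$ pointwise on $\Omega$;*

*(ii) $\operatorname{gph}Dg_y\subset{}^*\!\liminf\operatorname{gph}Dg_n$, and $g_n(x_0)\to g_y(x_0)$ for some $x_0\in\Omega$.*

*In particular $Dg_y\subset D\hat g$ for every chain $\hat g$ that defines the function $g_y$.*

**Proof** That (i) implies (ii) is (2.7). If (ii) holds, Lemma 1.1 gives $Dg_y\subset D\hat g$.

Consider any chain along a segment $s\mapsto x+sh$. For almost every $s$ all the $t_i$, and hence all the $z_i$, are differentiable at $s$. If $p_i\in\partial f_i(z_i(s))$, then $t_i-\langle p_i,z_i\rangle$ has a minimum at $s$, so $t_i'(s)=\langle p_i,z_i'(s)\rangle$. By (1.2), $t_q'(s)=\langle x^*,h\rangle$ for every chain-rule subgradient $x^*$ at $x+sh$.

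Thus $g_y$ and $\hat g$ have the same derivative almost everywhere on every segment. Their difference is constant and vanishes at $x_0$, which gives (i). For the last assertion take $g_n=\hat g$. ■

## 3 Applications to Constraints and Multipliers

We now allow the last convex function to take infinite values. Let $Y_q=\mathbb R^m$ and let $f_q=f$ be proper, lower semicontinuous and convex. Formulas (1.1) and (1.2) still define $g$ and $Dg$. In the definition of convergence we now require the last functions $f_n$, also proper, lower semicontinuous and convex, to epi-converge to $f$.

We say that $g$ is *qualified* at $x\in\operatorname{dom}g$ if the conditions
$$p_i\in\partial f_i(z_i)\ \ (i<q),\qquad p_q\in N(\operatorname{dom}f;z_q),\qquad x_q^*=0\text{ in (1.2)}$$
force $p_q=0$. Here $N(\operatorname{dom}f;\cdot)$ is the normal cone. For $q=1$ this is the Robinson condition used in [7].

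**Theorem 3.1** *There is a negligible set outside which every $y\in Y$ has the following property. If $g_n$ converges to the chain $g_y$, then $\operatorname{gph}Dg_n\to^{*pk}\operatorname{gph}Dg_y$ over the set of points at which $g_y$ is qualified.*

*Moreover, let $x$ be such a point, and let $(x_n,x_n^*)\in\operatorname{gph}Dg_n$ converge to $(x,x^*)$ in the norm × weak-star topology. Then any multipliers representing the $x_n^*$ are bounded, and their weak-star cluster points are multipliers representing $x^*$.*

**Proof** We start with the second assertion, which holds for every $y$. Let $p^n$ represent $x_n^*$. The proof of Lemma 1.1 applies to the first $q-1$ components and gives $z_{q,n}\to z:=z_q$. For $\zeta\in\operatorname{dom}f$ choose $\zeta_n\to\zeta$ with $f_n(\zeta_n)\to f(\zeta)$. Then
$$\limsup_n\,\langle p_q^n,\zeta_n-z_{q,n}\rangle\le f(\zeta)-f(z).\tag{3.1}$$

Suppose that $|p_q^n|\to\infty$ along a subsequence. By (3.1), a cluster point of $p_q^n/|p_q^n|$ is a unit normal to $\operatorname{dom}f$ at $z$. The sequence $(x_n^*)$ is bounded and (1.2) is linear in $p_q$. Dividing by $|p_q^n|$ and passing to a subnet therefore contradicts qualification. So $(p^n)$ is bounded, and (3.1) places the cluster points of $(p_q^n)$ in $\partial f(z)$. This proves the second assertion and, on subsequences, the inclusion for the limit superior.

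For an integer $k$ put
$$f^k(\zeta)=\inf_{\zeta'}\{f(\zeta')+k|\zeta-\zeta'|\},$$
and define $f_n^k$ likewise. Whenever $f^k$ is finite, Theorem 2.5 applies to the chain with last function $f^k$. Let $y$ lie outside the union of the resulting negligible sets.

Let $g_y$ be qualified at $x$ and let $x^*\in Dg_y(x)$. Apply the second assertion to constant sequences. It gives an integer $k$ such that $|p_q|<k$ for every multiplier representing $x^*$. Hence $f^k$ is finite, $f^k(z)=f(z)$, and
$$\partial f^k(z)=\{p\in\partial f(z):|p|\le k\}.$$

We check that $f_n^k\to f^k$ pointwise. Recovery sequences give $\limsup f_n^k\le f^k$. Since $\operatorname{dom}f^*$ meets the open ball of radius $k$,
$$f^k(\zeta)=\sup_{|p|<k}\{\langle p,\zeta\rangle-f^*(p)\}.$$
In finite dimensions, conjugation preserves epi-convergence of proper lower semicontinuous convex functions [18, Theorem 11.34]. Recovery sequences for $f_n^*$ thus give $\liminf f_n^k\ge f^k$. They also show that $f_n^k$ is finite for large $n$.

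Theorem 2.5(c) now provides $x_n\to x$ and multipliers $p^n$ for the truncated chains at $x_n$, representing functionals $x_n^*$ that converge weak-star to $x^*$. By Lemma 1.1 every cluster point of $(p^n)$ is a multiplier for $g_y$ representing $x^*$. So $|p_q^n|<k$ for large $n$. The conjugates of $f_n^k$ and $f_n$ agree on the open ball of radius $k$, and therefore $p_q^n\in\partial f_n(z_{q,n})$. Thus $x_n^*\in Dg_n(x_n)$. ■

For example, write $z_q=(\varphi_1(x),\dots,\varphi_m(x))$ and consider the problem
$$(P)\qquad\text{minimize }\varphi_1(x)\quad\text{subject to }\varphi_j(x)\le0,\quad j=2,\dots,m.$$
Let $f(\zeta)=\zeta_1$ if $\zeta_2,\dots,\zeta_m\le0$, and $f(\zeta)=+\infty$ otherwise. Then $0\in Dg_y(x)$ is the Kuhn-Tucker system for $(P)$, written with chain-rule subgradients.

For $y$ as in Theorem 3.1, fix any convergent sequence of approximating problems. A qualified point solves the Kuhn-Tucker system if and only if it is a limit of feasible points of those problems whose Kuhn-Tucker residuals tend weak-star to zero. The "if" part is in the spirit of [7, Theorem 3.1]. The "only if" part says that no approximation of the data loses a qualified Kuhn-Tucker point.

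## 4 Examples

The functions $|x+1/n|-|x|$ already show that an exceptional set of codimension one must be allowed. In the examples below we omit the translation of a final identity function, since it only adds a constant.

**Example 4.1 (Transversality is not generic)** Let $\psi\colon\mathbb R^2\to\mathbb R$ be a $C^1$ function whose critical values contain $[0,1]$, as constructed by Whitney [24]. On $\mathbb R\times\mathbb R^2$ put
$$g_y(s,x)=|s-\psi(x)+y_1|-|s+y_2|.$$
Whenever $y_1-y_2\in[0,1]$, there is a point at which the arguments of both absolute values vanish and have the same gradient. The two surfaces of nondifferentiability are therefore tangent for an open set of $y$. Corollary 2.6 still applies to almost all of these $y$.

**Example 4.2 (Clarke subdifferentials need not converge)** This is essentially Warga's example [23]. Let
$$g_y(x_1,x_2)=\big|x_2+|x_1+y_1|+y_2\big|.$$
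At $x=(-y_1,-y_2)$ one has
$$Dg_y(x)=\{(v_1,v_2):|v_1|\le|v_2|\le1\},\qquad\partial g_y(x)=[-1,1]^2 .$$
For every $y$, the smooth chains of Lemma 1.2 miss the Clarke subgradient $(1,0)$. So $D$ cannot be replaced by $\partial$ in Theorem 2.5(c).

**Example 4.3 (Norm convergence can fail for every translation)** Let $(d_k)$ be dense in the unit sphere of $\ell^2$ and define
$$Q(w)=\sum_kw_k^2d_k\qquad(w\in\ell^2).$$
This is a continuous quadratic mapping. Its derivative $h\mapsto2\sum w_kh_kd_k$ is a norm limit of finite rank operators, hence compact. The mapping is onto, because successive approximation writes any vector as $\sum\alpha_kd_k$ with $\alpha_k\ge0$ summable. (For polynomial surjections of this kind see [12].)

Let $z^+$ and $z^-$ be the positive and negative parts of $z\in\ell^2$. On $\ell^2\times\ell^2$ consider
$$g_y(x,w)=\big\|(x+Q(w)+y_1)^+\big\|-\big\|(x+y_2)^-\big\|.$$
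Fix any $y$. At some point both arguments vanish, and there $0\in Dg_y$.

Put $a=y_1-y_2$. Let $P_n$ be the projection onto the first $n$ coordinates and $\mathbf e_{n+1}$ the next unit vector. Define $g_n$ by replacing $Q$ with
$$Q_n=P_nQ+\big(|a_{n+1}|+1/n\big)\mathbf e_{n+1}.$$
Since the derivatives of $Q$ are compact, $g_n$ converges to the chain $g_y$.

The two arguments $z_1,z_2$ of $g_n$ always satisfy $(z_1-z_2)_{n+1}>0$. So $z_1^+\ne0$ or $z_2^-\ne0$. Every multiplier therefore has $p_1\ge0$ and $p_2\le0$, with at least one of them a unit vector. The $x$-component of the represented functional is $p_1-p_2$, whose norm is at least one. Thus all elements of $Dg_n$ have norm at least one, and the graphs do not converge in the norm × norm topology. The convex functions here do not even depend on $n$.

**Example 4.4 (Separability cannot be dropped)** Let $(\mathbf e_\gamma)_{\gamma\in\mathbb R}$ be the unit vector basis of $\ell^2(\mathbb R)$. A locally finite sum of bump functions gives a $C^1$ function $\psi$ equal to $\gamma$ near $\mathbf e_\gamma$, for every $\gamma$. Put
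$$g_y(s,w)=|s+\psi(w)+y_1|-|s+y_2|.$$
For any $y$, take $\gamma=y_2-y_1$. The function $g_y$ vanishes near $(-y_2,\mathbf e_\gamma)$, whereas $Dg_y=[-2,2]\times\{0\}$ at that point. Assertions (a) and (b) of Theorem 2.5 therefore fail for every $y$.
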